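\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathbf{D}}
\newcommand{\DL}{\mathcal{DL}_{\D}^{4}}
\newcommand{\DLE}{\mathcal{DL}_{\D}^{4,\exists}[\mathcal{C}]}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Dl}{\mathcal{D}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\Age}{\mathrm{Age}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Tower}{\textbf{Tower}}
\newcommand{\sroiqd}{\mathcal{SROIQ}(\D)}

\title{Existential restrictions on backbone roles in the description logic $\DL$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The description logic $\DL$ has Boolean role operators and arbitrary role chain axioms. Its consistency problem is known to be decidable, but general existential restrictions may not occur on the right-hand side of its inclusions.

We lift this prohibition for a finite set of \emph{backbone} roles, whose joint interpretation must have all its finite substructures in a fixed hereditary class $\Cl$. On these roles we admit all sentences of weak monadic second-order logic with parity. They may still occur freely in chain axioms and in SWRL rules. Assuming that the cardinalities of datatype terms are computable, we prove that consistency is decidable if and only if $\Cl$ is labelled well-quasi-ordered and has bounded clique-width. If these cardinalities are computable in elementary time, all decidable cases are in \Tower, and the problem is \Tower-complete for linear orders, forests and series-parallel orders.
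\end{abstract}

\section{Introduction}

Ontology languages have to reconcile two kinds of axioms. Role chains and rules constrain the individuals that are present, while existential restrictions call for new ones. Their free combination is undecidable, so something has to be given up. The logic $\sroiqd$ requires chains to be regular \cite{HKS}, $\mathcal{EL}^{++}$ does without negation and inverse roles \cite{BBL}, and DL-safe rules apply to named individuals only \cite{MSS05}.

Cantone, Longo, Nicolosi-Asmundo and Santamaria \cite{CLNS} made a different choice. Their logic $\DL$ has arbitrary chains over Boolean role terms, and gives up the axioms $C\sqsubseteq\exists R.D$ and $C\sqsubseteq{\geq_n}R.D$. Their main theorem establishes the decidability of its consistency problem, by a translation into the set-theoretic fragment $4LQS^R$. Later work added concept products, Boolean operators on concrete roles, query answering and tableau systems \cite{CNS16,CNS18}, and kept the restriction on existential quantification.

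In this paper we extend the decidability theorem to a logic $\DLE$ with existential restrictions on roles \emph{that also occur in arbitrary chains and rules}. A finite set of roles is declared to be the backbone of the ontology. Its shape is prescribed by a hereditary class $\Cl$ of finite structures: for instance, a part-of role may be required to be a forest order. Every sentence of weak monadic second-order logic with parity about the backbone and the concept names is then allowed as an axiom. For datatype maps with computable cardinalities we prove the following.
\begin{itemize}
\item[-] Consistency is decidable exactly when $\Cl$ is labelled well-quasi-ordered and has bounded clique-width. For classes of graphs, by \cite{DMT}, this means that $\Cl$ is well-quasi-ordered with two labels.
\item[-] If the cardinalities are computable in elementary time, the decidable cases are in \Tower, and they are \Tower-complete when a backbone role can be any finite linear order.
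\item[-] For a partial order omitting one given finite poset, the boundary of decidability is the same when the only new axioms have the form $C\sqsubseteq\exists R.D$.
\end{itemize}
The case of an empty backbone contains $\DL$. In general there is no finite model property. We replace it by a model property of bounded clique-width, and decide consistency with tree automata in place of $4LQS^R$.

The closest decidability result that we know is due to Wies, Piskac and Kuncak \cite{WPK}. They combine the Bernays--Sch\"onfinkel--Ramsey class with weak monadic logic on trees, but the two parts share only unary predicates. Here they share binary relations as well. Tree orders have also been combined with two-variable logic \cite{TZ} and with syntactically restricted quantifier alternation \cite{ES}.

Labelled well-quasi-ordering goes back to Pouzet \cite{Pou}. The idea of studying it through the recolouring maps of clique-width terms is due to Daligault, Rao and Thomass\'e \cite{DRT}. That a long homogeneous branch of a term can either be rearranged or yields an antichain is the idea behind the work of Dumas and Lopez \cite{DuLo}, and Lemma~\ref{cut} is a version of it. Our layered terms are modelled on Colcombet's splits \cite{Col}, and the passage to countable structures on Courcelle's compactness theorem \cite{Cou}. Lemma~\ref{expansion} extends Ramsey's use of homogeneous models for universal sentences \cite{Ram}.

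Section~\ref{prelim} fixes the notation and recalls $\DL$. Section~\ref{logic} defines the new logic, proves the main theorem, and applies it to hierarchies and SWRL rules. Section~\ref{concl} lists some open questions.

\section{Preliminaries}\label{prelim}

\subsection{Structures and terms}

\emph{Structures} have finitely many unary and binary predicates, and may be empty. The \emph{type} of a vertex $x$ is the set of atoms $A(x)$, $R(x,x)$ that it satisfies. For $x\neq y$, we let $\rho(x,y)$ record which atoms $R(x,y)$, $R(y,x)$ hold. Thus $\rho$ takes its values in a finite set $\Gamma$, and $\rho(x,y)$ determines $\rho(y,x)$. Any function from ordered pairs of distinct vertices to a finite set is regarded as a structure, with one predicate for each value.

Substructures are always induced, and an \emph{embedding} is an isomorphism onto a substructure. The \emph{age} $\Age(M)$ is the class of finite structures that embed in $M$. A class $\Cl$ of finite structures is \emph{hereditary} if it contains the ages of its members. It is \emph{labelled well-quasi-ordered} (lwqo) if, for every finite set $L$, its members with vertices labelled by $L$ are well-quasi-ordered (wqo) by label-preserving embeddings.

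Write $[k]=\{1,\dots,k\}$. A \emph{$k$-term} is a finite or infinite rooted tree in which:
\begin{itemize}
\item[-] each node $v$ has a nonempty set $K_v\subseteq[k]$ of \emph{colours};
\item[-] each inner node $v$ has two children $v0,v1$, maps $K_{v0}\to K_v$ and $K_{v1}\to K_v$, and a \emph{table} $\eta_v\colon K_{v0}\times K_{v1}\to\Gamma$;
\item[-] each leaf is either empty, or a vertex with a type and a colour.
\end{itemize}
We write $t_v$ for the subterm of $t$ at $v$ and $V_v$ for its set of vertices. For $v$ below $u$, the composite map is $h(u,v)\colon K_v\to K_u$, and its \emph{rank} is the size of its image. These maps give each $x\in V_v$ a colour $c_v(x)\in K_v$. The \emph{value} of $t$ is the structure on its vertices with
\[
\rho(x,y)=\eta_v(c_{v0}(x),c_{v1}(y))\qquad\text{for }x\in V_{v0},\ y\in V_{v1}.
\]
The \emph{coloured value} also records the colours at the root, and $\Age(t)$ is the age of the coloured value. The restriction of $t$ to a set $X$ is obtained by emptying the leaves outside $X$. A class has \emph{bounded clique-width} if, for some $k$, all its members are values of finite $k$-terms. This is the usual NLC form of the definition \cite{CE}.

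By \emph{WMSO} we mean first-order logic extended with quantifiers over finite sets and with a predicate saying that a finite set has even size. Like every fragment of $L_{\omega_1\omega}$, it has the downward L\"owenheim--Skolem property. We use the following standard facts.

\begin{itemize}
\item[(F1)] \emph{If $\Cl$ is hereditary and lwqo, the condition $\Age(M)\subseteq\Cl$ is expressed by a universal sentence} \cite{Pou}. Indeed, delete a vertex $z$ from each minimal non-member, and label each remaining $x$ by $\rho(z,x)$ and the type of $z$. This gives an antichain, apart from the finitely many one-vertex cases. So there are finitely many minimal non-members.

\item[(F2)] \emph{A structure can be expanded to a model of a relational universal sentence if and only if each of its finite substructures can.} This is propositional compactness.

\item[(F3)] The \emph{row} of $x$ towards a set $Y$ is $(\rho(x,y))_{y\in Y}$. \emph{If the vertices of $M$ are placed at leaves of a binary tree so that each $V_v$ has at most $k$ distinct rows towards its complement, then $M$ is the value of a $k$-term.} Take the rows as colours.

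\item[(F4)] \emph{From a WMSO sentence $\chi$ and a number $k$ one can construct a nondeterministic B\"uchi tree automaton that accepts exactly the $k$-terms whose value satisfies $\chi$. The time is bounded by a tower of $O(|\chi|)$ exponentials applied to $k$, and emptiness is decidable in time polynomial in the automaton.} Atomic formulae are recognized by weak alternating automata of elementary size. Each connective, each quantifier and the final removal of alternation cost a bounded number of exponentials \cite{Rab,MSS92,MS95}.
\end{itemize}

The class \Tower\ consists of the problems decidable in time bounded by a tower of exponentials of elementary height. Completeness refers to elementary reductions \cite{Sch}.

\subsection{The description logic $\DL$}\label{dl}

A datatype map $\D$ fixes a nonempty finite set of datatypes, their nonempty disjoint value sets, and the meaning of their constants $e$ and data ranges $dr$. Datatype terms, concepts, abstract roles and concrete roles of $\DL$ \cite{CLNS} are given by
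\begin{align*}
t&::=dr\mid\{e\}\mid\neg t\mid t\sqcap t\mid t\sqcup t,\\
C&::=A\mid\top\mid\bot\mid\{a\}\mid\neg C\mid C\sqcap C\mid C\sqcup C\mid\exists R.\mathit{Self}\mid\exists R.\{a\}\mid\exists P.\{e\},\\
R&::=S\mid U\mid R^-\mid\neg R\mid R\sqcap R\mid R\sqcup R\mid R_{C|}\mid R_{|C}\mid R_{C|C}\mid id(C),\\
P&::=T\mid\neg P\mid P_{C|}\mid P_{|t}\mid P_{C|t}.
\end{align*}
Here $A,a,S,T$ are names, $U$ is the universal role, and subscripts restrict the domain and the range. A knowledge base is a finite set of statements of the following kinds:
\begin{itemize}
\item[-] assertions about individuals and constants;
\item[-] inclusions and equivalences between terms of the same kind;
\item[-] chain axioms $R_1\dots R_n\sqsubseteq R$ and the role properties $\mathsf{Sym}$, $\mathsf{Asym}$, $\mathsf{Ref}$, $\mathsf{Irref}$, $\mathsf{Dis}$, $\mathsf{Tra}$, $\mathsf{Fun}$;
\item[-] $C\sqsubseteq\forall R.C'$, $\exists R.C\sqsubseteq C'$, ${\geq_n}R.C\sqsubseteq C'$, $C\sqsubseteq{\leq_n}R.C'$, and their analogues for concrete roles.
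\end{itemize}
The semantics is the usual one. An interpretation has a nonempty abstract domain and a disjoint data domain that includes the union $\Delta_0$ of the value sets. An \emph{SWRL rule} is a universally quantified implication between conjunctions of concept, role, datatype, equality and inequality atoms.

Each term above is defined by a quantifier-free formula with constants. Hence every statement and every rule is a universal sentence. This is all that our upper bound uses, so it also covers the additional constructs of \cite{CNS16}.

We call $\D$ \emph{computable} if the number of values in $\Delta_0$ of a given datatype term can be computed as an element of $\mathbb N\cup\{\infty\}$, and \emph{elementary} if this takes elementary time. Some assumption of effectiveness is needed already for $\DL$: the two statements $\top\sqsubseteq\forall(\neg P).\neg t$ and $\top\sqsubseteq{\leq_n}P.t$ are jointly consistent exactly when $t$ has at most $n$ values in $\Delta_0$.

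\section{The logic $\DLE$}\label{logic}

Fix a finite set of abstract role names, the \emph{backbone roles}, and a hereditary class $\Cl$ of finite structures over them. A \emph{backbone statement} is a WMSO sentence about the abstract domain that uses only backbone roles, concept names and individual names. A \emph{$\DLE$-knowledge base} is a finite set of $\DL$-statements, SWRL rules and backbone statements. The first two kinds may use all roles, the backbone roles included. A \emph{model} is an interpretation that satisfies all of these, and in which the structure formed by the backbone roles on the abstract domain has its age in $\Cl$.

Backbone statements express in particular the axioms
\[
C\sqsubseteq\exists R.C',\qquad C\sqsubseteq{\geq_n}R.C',\qquad \forall R.C\sqsubseteq C',\qquad R\sqsubseteq R_1\dots R_n,
\]
where the roles are built from backbone roles by the constructors of $\DL$, composition and reflexive-transitive closure $R^*$. The concepts may be any $\DL$-concepts, since these can be given names.

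\begin{theorem}\label{main}
Let $\D$ be a computable datatype map and let $\Cl$ be a hereditary class of finite structures over the backbone roles.
\begin{itemize}
\item[(i)] Consistency of $\DLE$-knowledge bases is decidable if and only if $\Cl$ is lwqo and has bounded clique-width.
\item[(ii)] If these conditions hold and $\D$ is elementary, the problem is in \Tower. It is \Tower-complete if, in addition, there is a backbone role that realizes every finite strict linear order in some member of $\Cl$.
\end{itemize}
\end{theorem}

In Section~\ref{decomp} we represent the backbone of a model by a term in which long paths contain identity maps. In Section~\ref{width} we fold this term into a finite one and make the remaining roles follow it. Section~\ref{proof} completes the proof.

\subsection{Decomposing the backbone}\label{decomp}

In this subsection the types of vertices are arbitrary and are left implicit.

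Let $L$ be finite and $\Theta\subseteq L\times\Gamma\times L$. In a structure with labelling $\lambda$ into $L$, write $x\to y$ if $x\ne y$ and $(\lambda x,\rho(x,y),\lambda y)\in\Theta$. A hereditary class is \emph{short} if for all $L,\Theta$ there is a bound on the finite directed distances in its $L$-labelled members. If it is not short, then taking parts of shortest paths gives, for some $L,\Theta$ and every $n$, a labelled member with vertices $x_0,\dots,x_n$ such that
\begin{equation}\label{route}
x_i\to x_{i+1}\ \text{ for } i<n,\qquad x_i\not\to x_j\ \text{ for } j>i+1 .
\end{equation}

We need two operations on a hereditary class $\Dl$. Its \emph{relabelling} by a function $\theta$ on $L\times\Gamma\times L$ consists of the structures obtained from $L$-labelled members by giving each pair $(x,y)$ the value $\theta(\lambda x,\rho(x,y),\lambda y)$. Next, let $G[A_p]_{p\in G}$ be the disjoint union of the structures $A_p$, in which a pair from $A_p\times A_{p'}$, $p\neq p'$, has the value of $(p,p')$ in $G$. The \emph{substitution closure} $\Sub(\Dl)$ is the least class that contains the structures with at most one vertex and is closed under $G[\,\cdot\,]$ for all $G\in\Dl$.

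A class is \emph{nested} if it is obtained from a class of structures with at most two vertices by finitely many relabellings, substitution closures and passages to hereditary subclasses.

In the next two proofs we pad all colour sets to $[k]$.

\begin{lemma}\label{cut}
For every short class $\Cl$ and every $k$ there is $N\geq1$ with the following property. Let $t$ be a finite $k$-term with root $u_0$ and value in $\Cl$. Let $u_0,\dots,u_N=w$ be nodes, each strictly below the preceding one, such that all maps $h(u_i,u_{i'})$, $i<i'$, have the same rank. Let $s$ be a right inverse of $h(u_0,w)$ on its image.

Then there is a set $X$ with $V_w\subseteq X\subseteq V_{u_1}$ that can be \emph{moved to $w$}: the coloured value does not change if the vertices of $X$ are removed from their leaves and $t_w$ is replaced by a $k$-term for the substructure on $X$ in which each $y$ has root colour $s(c_{u_0}(y))$.
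\end{lemma}

\begin{proof}
Put $c=c_{u_0}$ and let $I$ be the image of $h(u_0,w)$. The \emph{stage} of a vertex $x$ is the largest $i$ with $x\in V_{u_i}$. By equality of ranks, $I$ is also the image of $h(u_0,u_1)$. So $c(y)\in I$ for all $y$ of positive stage. For $x$ of stage less than $N$ and $a\in I$, let $f(x,a)$ be the value $\rho(x,z)$ that the term would assign to a vertex $z$ with colour $s(a)$ at $w$.

We claim that, if $x$ has stage $i$ and $y$ has stage at least $i+2$, then
\begin{equation}\label{far}
\rho(x,y)=f(x,c(y)).
\end{equation}
Indeed, $\rho(x,y)$ depends only on $x$ and on $c_{u_{i+1}}(y)$. This colour lies in the image of $h(u_{i+1},u_{i+2})$, and so does the colour at $u_{i+1}$ of the vertex $z$ used to define $f(x,c(y))$. By equality of ranks $h(u_0,u_{i+1})$ is injective on that image, and it sends both colours to $c(y)$. So they are equal, and (\ref{far}) follows.

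For distinct $x,y$, write $y\to x$ if $y$ has positive stage, $x$ has stage less than $N$, and (\ref{far}) fails. Label each vertex $x$ by $c(x)$ if its stage is positive, and by $f(x,\cdot)$ if its stage is less than $N$. Then $\to$ is given by a pair $L,\Theta$ that depends only on $k$ and $\Gamma$. Choose $N$ larger than the corresponding bound on distances.

Let $X$ be the set of vertices reachable from $V_w$. An arrow lowers the stage by at most one, so $X\subseteq V_{u_1}$. No arrow leaves $X$, so (\ref{far}) holds for all $x\notin X$ and $y\in X$. Thus the move preserves $\rho$. It preserves the root colours because $s$ is a right inverse. A suitable new subterm at $w$ has two children: an empty leaf, and the restriction of $t$ to $X$, attached by a map extending $s$. \qed
\end{proof}

\begin{lemma}\label{equiv}
For a hereditary class $\Cl$ of bounded clique-width, being lwqo, being short and being nested are equivalent.
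\end{lemma}

\begin{proof}
\emph{Lwqo implies short.} In the structures (\ref{route}), give special labels to $x_0$ and $x_n$. Embeddings preserve arrows, so these structures form an antichain.

\smallskip
\emph{Nested implies lwqo.} We show that nested classes are wqo with labels from any wqo. This is clear for structures with at most two vertices, and it passes to subclasses and relabellings. For $\Sub(\Dl)$ we use the argument of Nash-Williams \cite{NW}. Take a bad sequence that is minimal with respect to the number of vertices. Almost all its members have the form $G[A_p]$ with $G\in\Dl$ and all $A_p$ proper substructures. By minimality, all these $A_p$ together form a wqo. Label each $p\in G$ by $A_p$. The hypothesis on $\Dl$ now gives an increasing pair in the sequence, a contradiction.

\smallskip
\emph{Short implies nested.} Let the members of $\Cl$ be values of $k$-terms, and take $N$ from Lemma~\ref{cut}. A \emph{front} of a finite term with root $o$ is a set $P$ of pairwise incomparable nodes such that every leaf is at or below one of them. The nodes strictly above $P$ are \emph{open}. The front has \emph{grade $j$} if $h(o,v)$ has rank at least $j$ for all open $v\neq o$. Let $c_P(x)$ be the colour of $x$ at the node of $P$ above it. A \emph{frame} is a structure whose values are functions $[k]^2\to\Gamma$. We prove the following for $j=k+1,k,\dots,1$.

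\begin{quote}
$(H_j)$ There is a nested class $\Fl_j$ of frames such that, for every finite $k$-term $t$ with value in $\Cl$ and every front $P$ of grade $j$, the vertices can be partitioned into blocks, each contained in some $V_p$ with $p\in P$, and the set of blocks carries a frame $G\in\Fl_j$ with
\[
\rho(x,y)=G(X,Y)(c_P(x),c_P(y))
\]
for all distinct blocks $X,Y$ and all $x\in X$, $y\in Y$.
\end{quote}
Applied to the front of leaves, $(H_1)$ shows that $\Cl$ is contained in a relabelling of $\Fl_1$, as required. A front of grade $k+1$ consists of the root or of its two children, so $(H_{k+1})$ holds with frames of size at most two. We assume $(H_{j+1})$ and prove $(H_j)$ in three steps.

\smallskip
\emph{Step 1: $N$ rounds.} Suppose a front $Q$ is obtained from the root in $N$ rounds, each of which replaces some nodes $v$ by a front of $t_v$ of grade $j+1$. We claim that the conclusion of $(H_j)$ holds for $Q$, with a fixed nested class $\Fl'$.

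Apply $(H_{j+1})$ to the first front. If a resulting block $X$ lies below a node $v$ that is replaced in the next round, apply $(H_{j+1})$ to the restriction of $t_v$ to $X$, and so on. Tag the values of each frame with its round, which is a relabelling, and substitute the frames into one another. Label a final block below $q\in Q$ by the list of maps $h(v,q)$, where $v$ runs over the nodes at or above $q$ in the $N$ successive fronts. For two final blocks, the tag and the labels determine the arguments to be given to the frame that separated them. One more relabelling proves the claim.

\smallskip
\emph{Step 2: splitting a set.} Let $P$ be a front of $t$ of grade $j$. Let $Z$ be a nonempty set of vertices contained in no $V_p$ with $p\in P$. The lowest node $u$ with $Z\subseteq V_u$ is open, and $Z$ has vertices below both its children. We work in the restriction of $t_u$ to $Z$.

The \emph{successors} of an open node $v$ are the highest nodes $v'$ strictly below $v$ such that $v'\in P$ or $h(v,v')$ has rank at most $j$. They form a front of $t_v$ of grade $j+1$. Starting from $u$, replace all open nodes by their successors $N$ times, and call the resulting front $Q$.

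Each open $w\in Q$ is reached through a sequence $u=u_0,\dots,u_N=w$. The maps between consecutive nodes have rank at most $j$, while $h(o,w)$ has rank at least $j$. Hence all $h(u_i,u_{i'})$, $i<i'$, have rank $j$, and $h(o,u)$ is injective on the image of $h(u,w)$.

For each open $w\in Q$ in turn, apply Lemma~\ref{cut} to the current term and perform the move. The tree above $Q$, with its maps and tables, does not change. At the end, each $y\in Z$ is in one of two situations:
\begin{itemize}
\item[-] it is still below its node of $P\cap Q$, where it has colour $c_P(y)$; or
\item[-] it is below an open $w\in Q$, where it has colour $s(c_u(y))$. By the injectivity just noted, this equals $\sigma_w(c_o(y))$ for a map $\sigma_w\colon[k]\to[k]$ independent of $y$.
\end{itemize}
Here $c_P$ and $c_o$ refer to the original term $t$. Every move takes place below a single successor of $u$, so each node of $Q$ carries a proper subset of $Z$.

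Step 1, applied to the modified term, now splits $Z$ into at least two blocks, with a frame in $\Fl'$. Mark a block by $*$ in the first situation and by $\sigma_w$ in the second. Relabel the frame so that the value of a pair of blocks includes their marks.

\smallskip
\emph{Step 3: iteration.} Begin with the set of all vertices, and apply Step 2, always starting from $t$, until each block is contained in some $V_p$, $p\in P$. Blocks marked $*$ are not split again. Substituting the marked frames into one another gives a structure on the final blocks that lies in a fixed nested class.

Label a final block contained in $V_p$ by $h(o,p)$. Let $x\in V_p$ and $y$ belong to different final blocks. Then $\rho(x,y)$ is given by the frame that separated them. The argument for $x$ is $c_P(x)$ or $\sigma_w(h(o,p)(c_P(x)))$, according to the mark, and likewise for $y$. So a last relabelling yields $(H_j)$. \qed
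\end{proof}

A $k$-term is \emph{layered} if its nodes are assigned \emph{levels} in $[k]$ with the following property. Whenever $v$ is below $u$, both have the same level, and no node between them has a smaller level, we have $K_u=K_v$ and $h(u,v)$ is the identity.

\begin{lemma}\label{layer}
If $\Cl$ is nested, there is $k$ such that every countable structure with age in $\Cl$ is the value of a layered $k$-term. The same $k$ works after adding unary predicates.
\end{lemma}

\begin{proof}
We first show that there are $k$ and a nondecreasing function $g$ such that every member of $\Cl$, with any enumeration $a_1,\dots,a_n$, has a layered $k$-term in which each $a_i$ has depth at most $g(i)$. This is clear for structures with at most two vertices, and it passes to subclasses. For a relabelling, replace each $K_v$ by $K_v\times L$ and let all maps preserve the second component.

Suppose it holds for $\Dl$, with function $g$. Consider a member of $\Sub(\Dl)$ and a tree of substitutions producing it. Identify the nodes of this tree with their sets of vertices. All vertices of such a set have the same row towards its complement. For each such set $X$ we build a term whose root has one colour and level 1.

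A singleton becomes a leaf. Otherwise let $a$ be the first vertex of $X$, let $X=X_0\supsetneq\dots\supsetneq X_m=\{a\}$ be the path to it, and put $Y_l=X_{l-1}\setminus X_l$. Let $c(x)=\rho(x,a)$. For $x\in Y_l$ and $y\in Y_{l'}$ with $l<l'$ we have $\rho(x,y)=c(x)$.

Split $X$ into $\{a\}$ and $Y_1\cup\dots\cup Y_m$. Given a union of two or more consecutive sets $Y_l$, isolate the set containing its first vertex by at most two splits into consecutive unions, and repeat. The nodes for unions of two or more sets get level 2 and colour set $\Gamma$, with identity maps between them. A vertex $x$ has colour $c(x)$ at these nodes.

Each $Y_l$ has the form $G[Z_p]$, where $G\in\Dl$ and the $Z_p$ are nodes of the substitution tree. The function $c$ is constant on each $Z_p$. Enumerate $G$ in the order of the first vertices of the $Z_p$, and take the term for $G$ given by the hypothesis. Add $c$ as a second component of its colours, and raise its levels by 2. Finally replace the leaf $p$ by the term for $Z_p$, whose only root colour takes the place of the colour of $p$.

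The resulting term is layered, because a node of level 1 separates the parts built for different sets $X$. The vertex $a_i$ passes through at most $i$ sets $X$, since each of them loses its first vertex. In each it descends by at most $1+2i+g(i)$ steps. This gives the required depth bound.

Now enumerate a countable structure, and take such terms for all initial segments. Each $a_i$ has finitely many possible positions. So there is a subsequence along which every position of a vertex and all data at every node stabilize. In the limit, empty the leaves that hold no $a_i$. The result is a layered term for the whole structure. Additional unary predicates affect only the types at the leaves. \qed
\end{proof}

\subsection{Models of bounded clique-width}\label{width}

In this subsection $\Cl$ is hereditary, lwqo and of bounded clique-width, and $k$ is given by Lemmas~\ref{equiv} and~\ref{layer}. We say that a structure with additional predicates is \emph{over $\Cl$} if its reduct to the signature of $\Cl$ has its age in $\Cl$.

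A \emph{loop term} is a finite $k$-term in which some leaves $v$ are \emph{pointers} to proper ancestors $u$ such that $K_u=K_v$ and $h(u,v)$ is the identity. Its \emph{unfolding} is obtained by replacing pointers, again and again, by the subterms at their targets.

\begin{lemma}\label{fold}
Let $\mathcal A$ be a B\"uchi automaton with $n$ states that accepts only layered $k$-terms, and whose state at a node determines the colour set. If $\mathcal A$ accepts a term $t$ with value over $\Cl$, then it accepts the unfolding $t'$ of a loop term, with $\Age(t')\subseteq\Age(t)$. The loop term has fewer than $2^{R'}$ nodes, where $R=(n+1)^k$ and $R'=(nR+1)^k$.
\end{lemma}

\begin{proof}
In a run, call two distinct nodes on a path \emph{twins} if they have the same state and the map between them is the identity. A path without twins has at most $n$ nodes of its smallest level, and these cut it into at most $n+1$ pieces. By induction on the number of levels, every path with $R$ nodes contains twins. If $u,v$ are twins with $v$ below $u$, then $\Age(t_v)\subseteq\Age(t_u)$. Note also that replacing a subterm by one of smaller or equal age does not increase the age at any ancestor.

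We first remove the acceptance condition. In an accepting run on $t$, the nodes with non-accepting states form connected components, which are finite by K\"onig's lemma. If a component contains a downward path with $R$ nodes, take twins $u,v$ on it and replace $t_u$ by $t_v$, together with its run. The component becomes smaller. Always treat a component whose top node has least depth. Each finite prefix of the term then stabilizes. The limit has age contained in $\Age(t)$, and has a run without $R$ consecutive non-accepting states on any path.

Let $\mathcal B$ be $\mathcal A$ with a counter that enforces this last property. It has $nR$ states and no acceptance condition, and $\mathcal A$ accepts every term on which $\mathcal B$ has a run. We may now assume that $\mathcal B$ has a run on $t$.

Call a term \emph{minimal} for a state $q$ of $\mathcal B$ if it has a run from $q$ and no term with a run from $q$ has strictly smaller age. Since $\Cl$ is lwqo, there is no infinite descending sequence of ages over $\Cl$. Replace $t$ by a minimal term of smaller or equal age. Then do the same with the subterms at depth $1$, at depth $2$, and so on up to depth $R'-1$. Subterms that were already minimal stay minimal. Call the result $t$ again.

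On each path from the root, stop at the first node $v$ that has a twin $u$ above it in the run of $\mathcal B$, and make $v$ a pointer to $u$. This happens at depth less than $R'$, unless the path ends earlier. By minimality, $\Age(t_v)=\Age(t_u)$. The unfolding $t'$ inherits a run of $\mathcal B$. Finally, each finite set of vertices of the unfolding from a node $z$ induces a member of $\Age(t_z)$. This follows by induction on the depth of the set, using the equality of ages at pointers. \qed
\end{proof}

To keep them apart from the colours of a term, we call arbitrary finite partitions \emph{paintings}.

\begin{lemma}\label{ramsey}
Let $v$ be a node of a loop term with $m$ nodes, and let $M_v$ be the coloured value of the unfolding from $v$. For every painting of $M_v$ there is an embedding of $M_v$ into itself whose image uses at most $m^m$ paints.
\end{lemma}

\begin{proof}
Let $T_v$ be obtained from the subterm at $v$ by unfolding only the pointers whose targets lie in that subterm. Each leaf of $T_v$ is a copy of a leaf of the loop term, called its \emph{name}. Since loops carry identity maps, the map from a leaf to the root of $T_v$ depends only on its name. Regard the leaves as a structure: the type of a leaf is its name, and the value of $(x,y)$ is the function $K_x\times K_y\to\Gamma$ induced by the tree.

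We claim that, for every painting, this structure has a self-embedding on whose image the paint depends only on the name. We use induction on the subterm, the case of a leaf being trivial.

Let $T'$ be the tree with root $v$ and subtrees $T_{v0}$, $T_{v1}$. The claim holds for $T'$, because the two subtrees have disjoint sets of names and the values between them depend only on names. The tree $T_v$ consists of copies of $T'$, a new copy being attached at every leaf that points to $v$. In each copy, give these leaves a dummy paint and choose a self-embedding as in the claim. This assigns to the copy a \emph{palette}, that is, a function from names to paints. The \emph{children} of the copy are the copies attached at leaves in the image of its self-embedding.

Choose a copy $C_0$ for which the set of palettes of its descendants, itself included, is minimal, and let $\pi$ be a palette in that set. Then every descendant of $C_0$ has a descendant with palette $\pi$. Map the top copy of $T_v$ into a descendant $C$ of $C_0$ with palette $\pi$, using the self-embedding $e$ chosen for $C$. Map the copy attached at a leaf $x$ into a descendant, with palette $\pi$, of the child of $C$ attached at $e(x)$. Continue in this way. The maps between roots of nested copies are identities, so skipping copies changes no value. This gives the required self-embedding and proves the claim.

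We now show, by induction on the depth $\delta$ of $v$, that $m^{\delta+1}$ paints suffice for $M_v$. The structure $M_v$ arises from $T_v$ by putting a copy of $M_u$ at each remaining pointer, whose target $u$ is a proper ancestor of $v$. Shrink each of these copies to one with at most $m^{\delta}$ paints. Paint each leaf of $T_v$ by the set of paints that it now carries, and apply the claim. As there are at most $m$ names, at most $m^{\delta+1}\le m^m$ paints remain. \qed
\end{proof}

\begin{lemma}\label{expansion}
Let $M$ be the value of the unfolding $t$ of a loop term with $m$ nodes. Let $\varphi$ be a universal sentence that may use new unary and binary predicates. If $M$ has an expansion satisfying $\varphi$, then it has one that is the value of a $km^m$-term.
\end{lemma}

\begin{proof}
Put $d=m^m$. By Lemma~\ref{ramsey} and compactness, the following holds at every node $v$ of $t$.
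\begin{quote}
$(*)$ For all $B'\in\Age(t_v)$ and all $r$ there is $B\in\Age(t_v)$ such that every painting of $B$ with $r$ paints has a copy of $B'$ using at most $d$ paints.
\end{quote}
In this proof, rows refer to the new binary predicates. Let $b$ be the number of values that these can give to a pair. By (F3) it suffices to find an expansion satisfying $\varphi$ in which each $V_v$ has at most $d$ rows towards its complement. By compactness it suffices to do this on each finite set $A$ of vertices.

Let $A_v=A\cap V_v$, with its colours at $v$. We claim that for all $v$ and $r$ there is $B\in\Age(t_v)$ with the following property. For every expansion of $B$ and every painting $\pi\colon B\to[r]$, there is an embedding $e\colon A_v\to B$ such that, for each node $z$ at or below $v$, the vertices $x\in A_z$ yield at most $d$ distinct pairs
\[
\bigl(\pi(e(x)),\ \text{row of }e(x)\text{ towards }e(A_v\setminus A_z)\bigr).
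\]

This is trivial if $v$ is a leaf or $A_v$ is empty. Only finitely many nodes remain, and we treat them from the bottom up. Take $B_1$ for the child $v1$ and $rb^{|A_{v0}|}$ paints. Then take $B_0$ for $v0$ and $rb^{|B_1|}$ paints. The table and the maps at $v$ combine $B_0$ and $B_1$ into some $B'\in\Age(t_v)$. Take $B$ from $(*)$.

Given an expansion and a painting of $B$, pass to a copy of $B'$ with at most $d$ paints. This settles the case $z=v$. Refine the painting of $B_0$ by the rows towards $B_1$, and obtain $e_0\colon A_{v0}\to B_0$. Then refine the painting of $B_1$ by the rows towards $e_0(A_{v0})$, and obtain $e_1\colon A_{v1}\to B_1$. The union of $e_0$ and $e_1$ has the property at all other nodes $z$. This proves the claim.

Apply it at the root with $r=1$, taking $B$ inside the given expansion of $M$. Pulling the new predicates back along $e$ gives an expansion of $A$ with the required bounds on rows. It satisfies $\varphi$ because $\varphi$ is universal. \qed
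\end{proof}

\begin{proposition}\label{model}
Let $\Cl$ be hereditary, lwqo and of bounded clique-width. Let $\chi$ be a WMSO sentence in the signature of $\Cl$ with additional unary predicates. From $\chi$ one can compute a number $w$, bounded by a tower of height $O(|\chi|)$, with the following property. For every universal sentence $\varphi$ with further unary and binary predicates, if $\chi\wedge\varphi$ has a model over $\Cl$, then it has one that is the value of a $w$-term.
\end{proposition}

\begin{proof}
Use (F4) to build a B\"uchi automaton for the layered $k$-terms whose value satisfies $\chi$. Being layered is checked by remembering, for each level, the map to the last node of that level, as long as no smaller level has been met.

Take a countable model over $\Cl$, and let $M_0$ be its reduct obtained by forgetting the further predicates of $\varphi$. By Lemma~\ref{layer}, the automaton accepts a term for $M_0$. Lemma~\ref{fold} gives a loop term with fewer than $m=2^{R'}$ nodes, whose unfolding has a value $M$ with $M\models\chi$ and $\Age(M)\subseteq\Age(M_0)$. So $M$ is over $\Cl$, and by (F2) it has an expansion satisfying $\varphi$. By Lemma~\ref{expansion} we may take $w=km^m$. \qed
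\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{proof}

\subsubsection{The upper bound.}
Let $\Cl$ be lwqo and of bounded clique-width. Let $\Cl^+$ consist of its members extended by any finite number of \emph{data vertices}, which are marked by a unary predicate and take part in no backbone relation. This class is again hereditary and of bounded clique-width. It is lwqo because finite products of wqos are wqo.

Let $\KB$ be a knowledge base. Only its universal sentences speak about data values, so we may assume that the data domain is $\Delta_0$. The data ranges and constants of $\KB$ partition $\Delta_0$ into at most exponentially many \emph{cells}, each denoted by a datatype term. Introduce a unary predicate for each cell and a unary predicate $N_a$ for each individual name $a$.

Let $\varphi_\KB$ be the universal sentence expressing the $\DL$-statements and the rules of $\KB$, with each variable restricted to its sort. We eliminate constants by writing $\forall z\,(N_a(z)\to\psi(z))$ for $\psi(a)$. Data constants are treated in the same way, since each forms a cell. Let $\chi_\KB$ be the conjunction of:
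\begin{itemize}
\item[-] the sentence given by (F1) for $\Cl^+$;
\item[-] the backbone statements, relativized to the abstract vertices, with constants eliminated as above;
\item[-] a sentence saying that there is an abstract vertex, that concept names and the $N_a$ hold only of abstract vertices, and that each $N_a$ is a singleton;
\item[-] a sentence saying that the cell predicates partition the data vertices, and that each has the size of its cell if this is finite, and is infinite otherwise.
\end{itemize}
These sentences can be computed, because $\D$ is computable.

A model of $\KB$ gives a model of $\chi_\KB\wedge\varphi_\KB$. Conversely, take a model of this sentence and its reduct to the signature of $\chi_\KB$. Replace the extension of each cell predicate by the actual cell. The age does not change, and $\chi_\KB$ remains true. By (F2) the result expands to a model of $\varphi_\KB$, and this gives a model of $\KB$.

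By Proposition~\ref{model} for $\Cl^+$, it remains to compute $w$ and to test with (F4) whether the value of some $w$-term satisfies $\chi_\KB\wedge\varphi_\KB$. This proves decidability. If $\D$ is elementary, both sentences are built in elementary time, even when numbers are written in binary. The whole procedure then takes time bounded by a tower of elementary height.

\subsubsection{The lower bound in (ii).}
Satisfiability of first-order sentences over finite linear orders with unary predicates is \Tower-hard \cite{Sto,Sch}. Conjoin such a sentence with the statement that the domain is finite and linearly ordered by the given role. The result is a backbone statement, and it is consistent exactly when the sentence is satisfiable.

\subsubsection{Unbounded clique-width.}
Courcelle and Oum \cite{CO} proved that a set of finite graphs has bounded clique-width if satisfiability in it is decidable for monadic second-order logic with the parity predicate.

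This extends to our structures by a routine encoding. Give each vertex $x$ new neighbours $x_\gamma^+,x_\gamma^-$ for $\gamma\in\Gamma$, and join $x_\gamma^+$ to $y_\gamma^-$ when $\rho(x,y)=\gamma$. Indicate the kind and the type of each of these vertices by a number, at least two, of pendant neighbours. Encoding and decoding are monadic second-order transductions. Hence sentences can be translated backwards, and bounded clique-width is preserved \cite[Ch.~7]{CE}.

A backbone statement can say that the domain is finite. So if consistency is decidable, then so is satisfiability in $\Cl$ for this logic, and $\Cl$ has bounded clique-width.

\subsubsection{Bounded clique-width, but not lwqo.}
A domino system is a finite set of tiles with horizontal and vertical compatibility relations $H,V$. It is undecidable whether a domino system tiles $\mathbb N^2$ (Berger), and whether it tiles some torus $(\mathbb Z/n\mathbb Z)^2$ (Gurevich and Koryakov); see \cite{BGG}. Given a role $S$, take a new role $T_c$ for each tile $c$, and the $\DL$-statements
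\begin{equation}\label{tile}
\begin{gathered}
U\sqsubseteq\textstyle\bigsqcup_c T_c,\\
S^-\,T_c\sqsubseteq\neg T_{c'}\ \text{ for }(c,c')\notin H,\qquad
T_c\,S\sqsubseteq\neg T_{c'}\ \text{ for }(c,c')\notin V.
\end{gathered}
\end{equation}
They can be satisfied exactly when the pairs of individuals can be tiled compatibly with the $S$-steps in each coordinate.

By Lemma~\ref{equiv}, $\Cl$ is not short. Take $L,\Theta$ as in (\ref{route}). With a concept name for each label, the relation $\to$ is defined by a $\DL$-role term $E$ over the backbone roles. Let $O$ and $S$ be new roles. Add to (\ref{tile}) the backbone statement $a:\exists E^*.\{b\}$ and
\begin{gather*}
\mathsf{Tra}(O),\qquad\mathsf{Irref}(O),\qquad U\sqsubseteq O\sqcup O^-\sqcup id(\top),\qquad O\,O\sqsubseteq\neg E,\\
\exists O.\{a\}\sqsubseteq\bot,\qquad\exists O^-.\{b\}\sqsubseteq\bot,\qquad S\equiv(O\sqcap E)\sqcup U_{\{b\}|\{a\}}.
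\end{gather*}

In a model, $O$ is a linear order with least element $a$ and greatest element $b$. An $E$-step upwards can only lead to the immediate successor. So each prefix of an $E$-walk from $a$ to $b$ visits an initial segment of the order, and each new element is entered from its predecessor. Hence the domain is finite, $S$ is a cycle through it, and (\ref{tile}) gives a tiling of a torus.

Conversely, a tiling of the torus of side $n+1$ gives a model on the structure (\ref{route}), with $O$ the order of the indices, $a=x_0$ and $b=x_n$. So consistency is undecidable, and the proof of Theorem~\ref{main} is complete. \qed

\begin{remark}
Duron, M\"ahlmann and Toru\'nczyk proved that a hereditary class of finite simple graphs that is wqo with two labels has bounded clique-width. Using \cite{DuLo}, they deduced that it is lwqo \cite[Theorems 1.3 and 1.4]{DMT}. So if $\D$ is computable and $\Cl$ is a hereditary class of graphs, consistency in $\DLE$ is decidable if and only if $\Cl$ is wqo with two labels.
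\end{remark}

\subsection{Hierarchies and SWRL rules}

The undecidability proofs above use transitive closure or set quantifiers. For partial orders defined by one forbidden pattern, plain existential restrictions already give the same boundary. Let $\mathsf N$ be the four-element poset whose only comparabilities are $p<q$, $r<q$ and $r<s$.

\begin{corollary}\label{posets}
Let $\D$ be computable, let $F$ be a nonempty finite poset, and let $\Cl$ be the class of finite strict partial orders in which $F$ does not embed.
\begin{itemize}
\item[(i)] If $F$ embeds in $\mathsf N$, consistency in $\DLE$ is decidable. It is \Tower-complete if, moreover, $F$ is not a chain and $\D$ is elementary.
\item[(ii)] Otherwise it is undecidable, even without rules and with only three backbone statements, each of the form $A\sqsubseteq\exists E.A'$ with $E$ a $\DL$-role term.
\end{itemize}
\end{corollary}

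\begin{proof}
(i) Finite posets omitting $\mathsf N$ are series-parallel \cite{VTL}. So they are values of $1$-terms and form a nested class. If $F$ is not a chain, $\Cl$ contains all finite linear orders. Now apply Lemma~\ref{equiv} and Theorem~\ref{main}.

(ii) A poset with no three-element chain or antichain is a union of two chains of size at most two. It therefore embeds in $\mathsf N$, unless it consists of two unrelated two-element chains, or of two incomparable elements both below two other incomparable elements.

It follows that $F$ is omitted by one of two orders on $x_0,x_1,\dots$. The fence $x_0<x_1>x_2<\cdots$ omits the three-element chain and the second exception. The order with $x_i<x_j$ iff $j\geq i+2$ omits the three-element antichain and the first exception. In both, a role term $E$ defines $|i-j|=1$: comparability in the fence, and incomparability of distinct elements in the other order.

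With indices modulo 3, add to (\ref{tile}) the statements
\[
a:A_0,\qquad A_r\sqsubseteq\exists E.A_{r+1}\quad(r=0,1,2),\qquad S\equiv\textstyle\bigsqcup_r E_{A_r|A_{r+1}}.
\]
A model has an infinite $S$-walk, and so gives a tiling of $\mathbb N^2$. Conversely, a tiling gives a model on the chosen order, with $x_i$ in $A_{i\bmod 3}$ only. \qed
\end{proof}

Case (i) covers linear orders, forests and series-parallel orders. For example, let $\mathit{partOf}$ be a forest order. A knowledge base may then contain
\begin{gather*}
\mathit{Sherd}\sqsubseteq\exists\mathit{partOf}.\mathit{Vessel},\qquad
\mathit{Amphora}\sqsubseteq{\geq_2}\,\mathit{partOf}^-.\mathit{Handle},\\
\mathit{partOf}\ \ \mathit{coeval}\ \ \mathit{partOf}^-\sqsubseteq\mathit{coeval},\\
\mathit{partOf}(x,y)\wedge\mathit{stamp}(x,v)\wedge\mathit{stamp}(z,v)\to\mathit{sameWorkshop}(y,z).
\end{gather*}
The first two axioms are not allowed in $\DL$. The chain axiom is not regular, so it is not allowed in $\sroiqd$. The SWRL rule joins two individuals on a data value $v$. No safety condition is imposed on it, so it also applies to the unnamed vessels and handles required by the first two axioms.

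\section{Conclusions and Future Work}\label{concl}

For datatype maps with computable cardinalities, we have extended the decidability of $\DL$ to existential restrictions, and to all WMSO statements, on backbone roles that may occur in arbitrary chains and rules. The extension is decidable exactly when the hereditary class describing the backbone is lwqo and has bounded clique-width. For elementary datatype maps it is then in \Tower, and this bound is attained for linear orders, forests and series-parallel orders.

Existential restrictions on other roles remain excluded, so $\DLE$ does not contain $\sroiqd$. We leave two questions open. One is the classification of all hereditary classes when the only backbone statements are plain existential restrictions; Corollary~\ref{posets} answers it for one forbidden poset. The other is the exact complexity of that fragment, to which our lower bound does not apply.

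\end{document}
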